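\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\begin{document}

\begin{frontmatter}
\title{A short proof of the $4/3$ bounds on the pairwise independent correlation gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the result of Ramachandra and Natarajan that the pairwise independent correlation gap of a nonnegative monotone submodular function is at most $4/3$ for (a) three elements with arbitrary marginal probabilities and (b) any number of elements with small, or with large, marginal probabilities. The proof rests on one lemma, which adds an element to a pairwise independent distribution and preserves the bound. Two applications of the lemma give (a), and one application gives the case of small probabilities. Large probabilities are treated directly, under a weaker hypothesis. The argument is self-contained and needs no partition of the hypercube, enumeration of extremal functions or computer verification. Two examples indicate how far the method extends.
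\end{abstract}
\end{frontmatter}

\section{Introduction}
The correlation gap measures how much of the expected value of a set function can be lost when random elements with given marginal probabilities are required to be mutually independent. For nonnegative monotone submodular functions it never exceeds $e/(e-1)$ \cite{calinescu,agrawal}, and for two elements it never exceeds $4/3$ \cite{cvz}. Ramachandra and Natarajan \cite{rn25} studied the loss when only pairwise independence is required. They proved the bound $4/3$ for three elements (their Theorem 5), and for any number of elements whose probabilities are all small or all large (their Theorem 8). Their conjecture that the bound always holds has since been refuted with five elements \cite{rn26}. Ramachandra \cite{r26} then established the bound for four elements and showed that the worst-case gap tends to $e/(e-1)$ as the ground set grows.

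Both earlier proofs known to us that cover three elements rely on extensive checking. The proof in \cite{rn25} divides the marginal vectors into five regions and the functions into three polytopes. It then compares two distributions with nine dual solutions, region by region, at the extreme points of the polytopes. The four-element theorem in \cite{r26}, which contains the three-element case, uses a computer to verify $2{,}745$ systems of Bernstein coefficients.

Here we condition on the most likely element, whose probability we call $p$. There are two natural upper bounds on the value attainable under arbitrary dependence. One counts the value of this element separately from the rest, and the other includes the element in every set. We build a pairwise independent distribution whose value is at least $1-p$ times the first bound plus $\max(p-1/4,0)$ times the second. These weights add up to at least $3/4$, which gives the result.

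\subsection{Preliminaries}
Write $N=\{1,\ldots,n\}$. Let ${\cal G}(N)$ be the class of functions $f:2^N\to\mathbb{R}_+$ that are monotone, meaning $f(S)\leq f(T)$ whenever $S\subseteq T$, and submodular, meaning $f(S\cup T)+f(S\cap T)\leq f(S)+f(T)$ for all $S,T$. We do not assume $f(\emptyset)=0$.

For a probability distribution $\theta$ on $2^N$, put $\E_\theta[f]=\sum_S\theta(S)f(S)$, and let $R$ be a random set drawn from $\theta$. We say that $\theta$ has marginals $\mb{x}\in[0,1]^n$ if $P(i\in R)=x_i$ for every $i$. It is pairwise independent if also $P(i,j\in R)=x_ix_j$ for all $i\neq j$. The concave closure and the pairwise independent extension of $f$ are, respectively,
\begin{align*}
f^{+}(\mb{x})&=\max\{\E_\theta[f] \mid \theta \mbox{ has marginals } \mb{x}\},\\
f^{++}(\mb{x})&=\max\{\E_\theta[f] \mid \theta \mbox{ has marginals } \mb{x} \mbox{ and is pairwise independent}\}.
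\end{align*}
The pairwise independent correlation gap is $f^{+}(\mb{x})/f^{++}(\mb{x})$, with $0/0$ read as $1$. Throughout, the elements are labeled so that $x_1\leq\cdots\leq x_n$.

\section{Building Pairwise Independent Distributions}
As in \cite{rn25}, our distributions depend on $\mb{x}$ but not on $f$. We make this part of the statement to be proved, so that it can be used inductively.

\begin{definition}
A distribution $\theta$ on $2^N$ with marginals $\mb{x}$ is $\alpha$-optimal if $\E_\theta[f]\geq\alpha f^{+}(\mb{x})$ for every $f\in{\cal G}(N)$.
\end{definition}

To bound the gap at $\mb{x}$ by $4/3$, it is enough to find one distribution with marginals $\mb{x}$ that is pairwise independent and $3/4$-optimal.

\subsection{Adding One Element}
In the next lemma, the first $n-1$ elements follow a pairwise independent distribution $\pi$ overall, but follow a best possible distribution $\mu$ when element $n$ is absent.

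\begin{lemma}\label{lem:add}
Let $n\geq2$, $M=N\setminus\{n\}$, $\mb{y}=(x_1,\ldots,x_{n-1})$ and $p=x_n$. Suppose $\mu$ and $\pi$ are distributions on $2^M$ with marginals $\mb{y}$ such that:
\begin{enumerate}
\item[(i)] $\mu$ is $1$-optimal;
\item[(ii)] $\pi$ is pairwise independent and $3/4$-optimal;
\item[(iii)] $\pi(S)\geq(1-p)\mu(S)$ for all $S\subseteq M$.
\end{enumerate}
Then
\[
\theta(S)=(1-p)\mu(S),\qquad \theta(S\cup\{n\})=\pi(S)-(1-p)\mu(S),\qquad S\subseteq M,
\]
defines a pairwise independent, $3/4$-optimal distribution on $2^N$ with marginals $\mb{x}$.
\end{lemma}

\begin{proof}
There are three steps.
\begin{enumerate}
\item \emph{Pairwise independence.} By (iii), $\theta$ is nonnegative. Since $\theta(S)+\theta(S\cup\{n\})=\pi(S)$, it is a probability distribution, and $R\cap M$ has distribution $\pi$ when $R$ is drawn from $\theta$. Also $P(n\notin R)=1-p$ and $P(i\in R,\,n\notin R)=x_i(1-p)$ for $i\in M$. Hence $\theta$ is pairwise independent with marginals $\mb{x}$.

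\item \emph{Two upper bounds.} Fix $f\in{\cal G}(N)$ and put $c=f(\{n\})$. The functions $h(S)=f(S)$ and $g(S)=f(S\cup\{n\})-c$, for $S\subseteq M$, both belong to ${\cal G}(M)$. For every $T\subseteq N$,
\[
f(T)\leq h(T\cap M)+c\,\mathbf{1}_{\{n\in T\}}
\qquad\mbox{and}\qquad
f(T)\leq g(T\cap M)+c.
\]
The first inequality follows from submodularity and $f(\emptyset)\geq0$, and the second from monotonicity. Taking expectations under a distribution that attains $f^+(\mb{x})$ gives
\begin{equation}\label{eq:upper}
f^+(\mb{x})\leq h^+(\mb{y})+pc
\qquad\mbox{and}\qquad
f^+(\mb{x})\leq g^+(\mb{y})+c.
\end{equation}

\item \emph{The value of $\theta$.} By (i), the sets that omit $n$ contribute $(1-p)h^+(\mb{y})$ to $\E_\theta[f]$. The sets that contain $n$ contribute $pc+D$, where
\[
D=\sum_{S\subseteq M}\theta(S\cup\{n\})g(S)=\E_\pi[g]-(1-p)\E_\mu[g].
\]
The first expression shows that $D\geq0$. The second, with (i) and (ii), shows that $D\geq(p-1/4)g^+(\mb{y})$. Thus $D\geq\lambda g^+(\mb{y})$ for $\lambda=\max(p-1/4,0)$. We also have $p^2\geq\lambda$, because $(p-1/2)^2\geq0$. Therefore
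\begin{align*}
\E_\theta[f]&=(1-p)\bigl(h^+(\mb{y})+pc\bigr)+D+p^2c\\
&\geq(1-p)\bigl(h^+(\mb{y})+pc\bigr)+\lambda\bigl(g^+(\mb{y})+c\bigr)\\
&\geq(1-p+\lambda)f^+(\mb{x})\qquad\mbox{[by \eqref{eq:upper}]}.
\end{align*}
\end{enumerate}
Since $1-p+\lambda\geq3/4$, the lemma follows.
\end{proof}

\section{Upper Bound for Three Elements}
The three-element theorem follows by applying Lemma \ref{lem:add} twice, starting from a single element.

\begin{theorem}\label{thm:three}
\cite[Theorem 5]{rn25} If $n\leq3$, then $f^{+}(\mb{x})/f^{++}(\mb{x})\leq4/3$ for all $f\in{\cal G}(N)$ and all $\mb{x}\in[0,1]^n$. For $n=3$, equality holds at $\mb{x}=(0,1/2,1/2)$ with $f(S)=\min(|S|,1)$.
\end{theorem}

\begin{proof}
For $n=1$, only one distribution has the given marginal, so it is $1$-optimal. For $n=2$, apply Lemma \ref{lem:add} with $\mu$ and $\pi$ both equal to this distribution. It shows that the product distribution on two elements is $3/4$-optimal.

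For $n=3$, let $\pi$ be this product distribution on the subsets of $M=\{1,2\}$. Every distribution with marginals $(x_1,x_2)$ arises from $\pi$ by adding some real number $t$ to the probabilities of $\{1\}$ and $\{2\}$, and subtracting $t$ from those of $\emptyset$ and $M$. This changes the expected value of $h\in{\cal G}(M)$ by
\[
t\,\bigl(h(\{1\})+h(\{2\})-h(\emptyset)-h(M)\bigr),
\]
and the coefficient of $t$ is nonnegative by submodularity. So the largest feasible value, $t=\min(\pi(\emptyset),\pi(M))\geq0$, gives a $1$-optimal distribution $\mu$. Condition (iii) holds at $\emptyset$ and at $M$, since $\mu\leq\pi$ there. It also holds at the singletons, since for $\{i,j\}=M$,
\[
\pi(\{i\})=(1-x_j)x_i\geq(1-x_3)x_i\geq(1-x_3)\mu(\{i\}).
\]
Lemma \ref{lem:add} now gives the bound.

Finally, let $\mb{x}=(0,1/2,1/2)$ and $f(S)=\min(|S|,1)$. Choosing $\{2\}$ or $\{3\}$ with equal probability shows that $f^+(\mb{x})=1$. Every pairwise independent distribution with these marginals gives the empty set probability $1/4$, so $f^{++}(\mb{x})=3/4$.
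\end{proof}

The distribution $\mu$ above is the classical countermonotone (Fr\'echet) coupling of two events. When $x_1+x_2\leq1$, the resulting $\theta$ is the first of the two distributions used in \cite{rn25}.

\section{Upper Bound for General $n$ with Small or Large Probabilities}
For small probabilities, Lemma \ref{lem:add} produces a distribution of the form introduced in \cite{rn23} and used in \cite{rn25}. We obtain it from an explicit mixture. The idea of mixing in independent elements with the raised probabilities $x_i/x_n$ appears in \cite[Lemma 2.1]{rn23}. For large probabilities we use the standard greedy lower bound on a submodular function (see \cite{lovasz}). This removes the additional hypothesis $\sum_{i=2}^nx_i\geq n-2$ made in \cite{rn25}, so the next theorem contains \cite[Theorem 8]{rn25}.

\begin{theorem}\label{thm:general}
Let $n\geq1$ and $0\leq x_1\leq\cdots\leq x_n\leq1$. Each of the following conditions implies that $f^{+}(\mb{x})/f^{++}(\mb{x})\leq4/3$ for all $f\in{\cal G}(N)$:
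\begin{enumerate}
\item $\sum_{i=1}^{n-1}x_i\leq1$ and $x_n\leq1/4$;
\item $x_1\geq3/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) If $n=1$ or $x_n=0$, only one distribution has marginals $\mb{x}$ and the gap is $1$. Otherwise, take $M$, $\mb{y}$ and $p$ as in Lemma \ref{lem:add}. Let $\mu$ choose $\{i\}$ with probability $x_i$ for $i\in M$, and $\emptyset$ with the remaining probability. For $h\in{\cal G}(M)$, submodularity gives
\[
h(S)\leq h(\emptyset)+\sum_{i\in S}\bigl(h(\{i\})-h(\emptyset)\bigr),
\]
with equality on the support of $\mu$. The expectation of the right side depends only on the marginals, so $\mu$ is $1$-optimal.

Let $\nu$ include each $i\in M$ independently with probability $x_i/p$, let $\delta_\emptyset$ be the point mass at $\emptyset$, and set
\begin{equation}\label{eq:mix}
\pi=(1-p)\mu+p^2\nu+p(1-p)\delta_\emptyset.
\end{equation}
The three weights sum to one. Under $\pi$, element $i$ is present with probability $(1-p)x_i+p^2(x_i/p)=x_i$, and distinct elements $i,j$ are both present with probability $p^2(x_i/p)(x_j/p)=x_ix_j$. So $\pi$ is pairwise independent with marginals $\mb{y}$. Moreover $\pi\geq(1-p)\mu\geq\frac34\mu$ pointwise. This gives (iii) and, as the functions are nonnegative, shows that $\pi$ is $3/4$-optimal. Lemma \ref{lem:add} gives the bound.

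(2) Put $d_i=f(\{1,\ldots,i\})-f(\{1,\ldots,i-1\})\geq0$. Adding the elements of $S$ in increasing order and using submodularity gives $f(S)\geq f(\emptyset)+\sum_{i\in S}d_i$. Hence every distribution $\theta$ with marginals $\mb{x}$, and in particular the product distribution, satisfies
\[
\E_\theta[f]\geq f(\emptyset)+\tfrac34\bigl(f(N)-f(\emptyset)\bigr)\geq\tfrac34f(N)\geq\tfrac34f^+(\mb{x}).\qedhere
\]
\end{proof}

\section{Two Examples}
The proofs above are complete. We close with one example where Lemma \ref{lem:add} gives more, and one where it does not apply.

\begin{example}
\textit{A wider range of small probabilities}: Let $n\geq2$, $p=x_n>0$ and $s=\sum_{i<n}x_i\leq1$. We claim that the condition $p\leq1/4$ in Theorem \ref{thm:general}(1) can be weakened to $4ps\leq p+s$. That condition was used only to show that $\pi$ in \eqref{eq:mix} is $3/4$-optimal, so this is all we need to check.

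For $h\in{\cal G}(M)$, put $a_i=h(\{i\})-h(\emptyset)\geq0$ and $A=\sum_{i\in M}a_ix_i$, so that $h^+(\mb{y})=\E_\mu[h]=h(\emptyset)+A$. Monotonicity gives $h(S)\geq h(\emptyset)+\sum_{i\in S}a_i/|S|$ for nonempty $S$. Under $\nu$, the expected size of $S$ given $i\in S$ is at most $1+s/p$. By Jensen's inequality,
\[
\E_\nu[h]\geq h(\emptyset)+\sum_{i\in M}a_i\,\frac{x_i/p}{1+s/p}=h(\emptyset)+\frac{A}{p+s}.
\]
Substituting in \eqref{eq:mix} gives
\[
\E_\pi[h]\geq h(\emptyset)+\Bigl(1-p+\frac{p^2}{p+s}\Bigr)A=h(\emptyset)+\Bigl(1-\frac{ps}{p+s}\Bigr)A\geq\tfrac34h^+(\mb{y}),
\]
which proves the claim. In particular, $1/4$ can be replaced by $1/3$, since then $4ps=ps+3ps\leq p+s$. The $4/3$ bound also holds whenever $\sum_{i=1}^nx_i\leq1$, since then $4ps\leq(p+s)^2\leq p+s$.
\end{example}

\begin{example}
\textit{Why the induction stops at three elements}: To apply Lemma \ref{lem:add} at $\mb{x}=(1/2,1/2,1/2,1/2)$, we would need a $1$-optimal distribution on three elements with marginals $(1/2,1/2,1/2)$. For each pair $\{i,j\}$, the function $\min(|S\cap\{i,j\}|,1)$ has concave closure $1$ at these marginals. A set drawn from a $1$-optimal distribution would therefore meet all three pairs almost surely, and so contain at least two elements. Its expected size is $3/2$, so no such distribution exists.
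\end{example}

The bound fails for five elements \cite{rn26}, so the induction cannot continue indefinitely. It does hold for four \cite{r26}, which leaves the following question.

\begin{question}
Is there a short proof of the $4/3$ bound for $n=4$ that can be checked by hand?
\end{question}

\end{document}
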